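# A Short Proof of Manteuffel's Theorem on the Shifted Incomplete Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Manteuffel's comparison between the shifted incomplete Cholesky splitting and the Jacobi splitting. Let $A$ be symmetric, positive definite and not diagonal, and let the factorization retain every nonzero position of $A$. For all sufficiently large shifts $\alpha$, the pivots are positive, each Jacobi eigenvalue other than 1 is moved toward 1, and the condition number is below that of the Jacobi splitting and strictly increasing in $\alpha$. The proof uses only continuity, the product rule and Weyl's inequality. A separate estimate shows that $\alpha>20p^2$ suffices for the statements on the pivots and the condition number when $A$ has at most $p$ off-diagonal nonzeros in each row.

**1. Introduction.** Incomplete Cholesky factorization is a standard way to precondition a large sparse positive definite system. Meijerink and van der Vorst [6] proved that its pivots are positive for symmetric M-matrices, but for other positive definite matrices it can break down. Manteuffel [5] proposed to weight the diagonal by $1+\alpha$ relative to the other entries before factoring. His main result [5, Theorem 5.1] is that a large shift, besides preventing breakdown, gives a better conditioned splitting than that of Jacobi.

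The argument in [5] has three stages. Positivity of the pivots is deduced from diagonal dominance through a theorem on H-matrices, which rests on the M-matrix theorem of [6]. The pivots, the multipliers and the discarded fill are then expanded through second order in $1/(1+\alpha)$, by a calculation that is omitted, and the resulting expansion of the preconditioner is inverted. Finally, an asymptotic formula for the eigenvalues is differentiated. The justification sketched for this last step is that the matrix entries are rational functions. The eigenvalues need not be rational or simple, and the usual way to complete such an argument is analytic perturbation theory (Kato [3, Chapter II]).

The question of breakdown has since been treated by Varga, Saff and Mehrmann [9] and by Lin and Moré [4], among others; see the survey of Eijkhout [1]. Scott and Tůma [7], [8] study breakdown and scaling in low precision, and [7, Section 2.4] still refers to the diagonal dominance argument of [5] for the existence of a shift. We know of no later proof of the comparison theorem, so [5] is the proof against which ours is measured.

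Here each of the three stages is shortened. Positivity follows from continuity at $\alpha=\infty$. One use of the product rule replaces the expansions. The eigenvalues are treated through their reciprocals, on which a convex combination of the preconditioner with $A$ acts by an exact affine formula. Weyl's inequality then compares two shifts directly, so no eigenvalue is differentiated and multiplicities play no role. The splitting, the theorem, the rational dependence on $1/(1+\alpha)$ and the first order formula for the preconditioner [5, (5.9)] are due to Manteuffel. No result of [5] is assumed.

Section 2 fixes notation and states Weyl's inequality. Section 3 defines the factorization and proves the one lemma needed. Section 4 proves the theorem. Section 5, which is not needed for that proof, gives an explicit threshold for $\alpha$.

**2. Condition of a Splitting.** Throughout, $A=(a_{ij})$ is a real symmetric positive definite matrix of order $N$, and

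$$A=D-B,\qquad D=\operatorname{diag}(a_{11},\dots,a_{NN}). \tag{2.1}$$

The conjugate gradient method with a positive definite preconditioner $M$ acts on $M^{-1/2}AM^{-1/2}$. The condition $K$ of this matrix is the ratio of its largest eigenvalue to its smallest. Its eigenvalues are those of $M^{-1}A$, so their reciprocals are the eigenvalues of $A^{-1/2}MA^{-1/2}$.

The Jacobi splitting takes $M=D$. We write

$$\tilde A=D^{-1/2}AD^{-1/2},\qquad\text{with eigenvalues }\ 0<\mu_1\le\dots\le\mu_N. \tag{2.2}$$

The eigenvalues of $D^{-1}B$ are $1-\mu_i$. Hence $D^{-1}B$ is indefinite exactly when $\mu_1<1<\mu_N$. Since $\tilde A$ has trace $N$, this holds whenever $A$ is not diagonal.

We use the Courant–Fischer principle (Horn and Johnson [2, Sections 4.2–4.3]): the $i$th smallest eigenvalue of a real symmetric matrix $X$ is

$$\lambda_i(X)=\min_{\dim V=i}\ \max_{0\ne v\in V}\frac{v^TXv}{v^Tv}. \tag{2.3}$$

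The Rayleigh quotients of two symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|_2$, which gives Weyl's inequality

$$|\lambda_i(X)-\lambda_i(Y)|\le\|X-Y\|_2. \tag{2.4}$$

**3. Shifted Incomplete Cholesky Factorization.** Let $G$ be a symmetric set of off-diagonal positions, called the *nonzero set* of the factorization. As in [5, Theorem 5.1], we assume that

$$(i,j)\in G\quad\text{whenever } i\ne j \text{ and } a_{ij}\ne0. \tag{3.1}$$

For a shift $\alpha$, put $t=1/(1+\alpha)$. The matrix to be factored is $D-tB$. The unit lower triangular matrix $L_t=(l_{ji})$ and the pivots $\Sigma_t=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ are computed for $i=1,\dots,N$ and $j>i$ from

$$\sigma_i=a_{ii}-\sum_{k<i}l_{ik}^2\sigma_k,\qquad
\sigma_il_{ji}=\begin{cases}ta_{ji}-\sum_{k<i}l_{jk}l_{ik}\sigma_k,&(j,i)\in G,\\[2pt] 0,&(j,i)\notin G.\end{cases} \tag{3.2}$$

The preconditioner is $M_t=L_t\Sigma_tL_t^T$. Moving the sums in (3.2) to the left shows that $M_t$ agrees with $D-tB$ on the diagonal and on $G$.

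*Definition.* The factorization is *positive* if every pivot is positive. In that case $M_t$ is positive definite.

Primes denote derivatives with respect to $t$.

LEMMA 3.1. *Assume (3.1). On an open interval about $t=0$ the factorization is positive and $M_t$ is continuously differentiable, with*

$$M_0=D,\qquad M_0'=A-M_0. \tag{3.3}$$

*Proof.* At $t=0$, (3.2) gives $L_0=I$ and $\Sigma_0=D$. The only divisions in (3.2) are by pivots, whose values at $0$ are $a_{ii}>0$. Thus each computed quantity in turn is a rational function of $t$ with no pole at $0$, and the pivots stay positive near $0$.

By the product rule,

$$M_0'=L_0'D+\Sigma_0'+D(L_0')^T.$$

This vanishes at the off-diagonal positions outside $G$, and so does $B$ by (3.1). At all other positions $M_t$ agrees with $D-tB$. Hence $M_0'=-B=A-D$. □

**4. Comparison with the Jacobi Splitting.** When the factorization is positive, write

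$$\tilde A(\alpha)=M_t^{-1/2}AM_t^{-1/2},\qquad\text{with eigenvalues }\ 0<\mu_1(\alpha)\le\dots\le\mu_N(\alpha). \tag{4.1}$$

Equation (3.3) says that the preconditioner starts at $D$ and heads directly toward $A$. In coordinates where $A$ is the identity, a step toward $A$ moves every eigenvalue toward 1 and preserves their order. This is the idea of the proof.

THEOREM 4.1 (Manteuffel). *Let $A$ be symmetric positive definite and let $G$ satisfy (3.1). There is an $\alpha_u>0$ such that, for $\alpha>\alpha_u$, the factorization is positive and the following hold.*

(a) *If $\mu_i>1$, then $\mu_i(\alpha)$ is strictly increasing and $1<\mu_i(\alpha)<\mu_i$.*

(b) *If $\mu_i<1$, then $\mu_i(\alpha)$ is strictly decreasing and $\mu_i<\mu_i(\alpha)<1$.*

(c) *If $D^{-1}B$ is indefinite, then $K(\tilde A(\alpha))$ is strictly increasing and $K(\tilde A(\alpha))<K(\tilde A)$.*

*Proof.* Work in the interval of Lemma 3.1 and let $C_t=A^{-1/2}M_tA^{-1/2}$. Its $i$th largest eigenvalue is $\nu_i(t)=1/\mu_i(\alpha)$. This is continuous in $t$ by (2.4), and $\nu_i(0)=1/\mu_i$.

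Let $s,t\to0$ with $0\le s<t$, and put $h=t-s$. The quotient $(C_t-C_s)/h$ is the mean of $C'$ over $[s,t]$, so by (3.3) it tends to $C_0'=I-C_0$. The matrix $I-C_s$ has the same limit. Therefore

$$C_t=(1-h)C_s+hI+o(h). \tag{4.2}$$

For $h<1$, the $i$th largest eigenvalue of $(1-h)C_s+hI$ is exactly $(1-h)\nu_i(s)+h$. By (2.4), $\nu_i(t)$ differs from this by $o(h)$, and so

$$\frac{\nu_i(t)-\nu_i(s)}{t-s}=1-\nu_i(s)+o(1)\ \longrightarrow\ 1-\frac1{\mu_i}. \tag{4.3}$$

Choose $0<\delta<1$ in the interval of the lemma so that, for $0\le s<t<\delta$ and every $i$ with $\mu_i\ne1$, both the quotient in (4.3) and $1-\nu_i(t)$ have the sign of $\mu_i-1$. On $[0,\delta)$ each such $\nu_i$ then moves strictly monotonically from $1/\mu_i$ toward 1 without reaching it. Since $t$ decreases as $\alpha$ increases, this gives (a) and (b) with $\alpha_u=1/\delta-1$.

If $D^{-1}B$ is indefinite, then $\mu_1<1<\mu_N$. Applying (a) to the numerator and (b) to the denominator of $K(\tilde A(\alpha))=\mu_N(\alpha)/\mu_1(\alpha)$ gives (c). □

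This proves the existence of a positive shifted factorization and every assertion in the statement of [5, Theorem 5.1]. The proof in [5] closes with a comment on conjugate gradient performance for individual initial errors. That comment is not part of the theorem and is not asserted here.

**5. Size of the Shift.** No value of $\alpha_u$ is given in [5]. One can be obtained by estimating the error in a step like (4.2). Let $\|\cdot\|$ denote the maximum absolute row sum, and put

$$b=\|D^{-1/2}BD^{-1/2}\|.$$

This norm does not increase when entries are replaced by zeros, and it bounds the spectral norm of a symmetric matrix.

THEOREM 5.1. *Under the hypotheses of Theorem 4.1, fix $i$ with $\mu_i\ne1$. The factorization is positive, and (a) or (b) holds for this $i$, on the whole range*

$$\alpha>\frac{20\,b^2}{|\mu_i-1|}. \tag{5.1}$$

*Proof.* For a positive diagonal $S$, replacing $A$ by $SAS$ in (3.2) replaces $L$, $\Sigma$, $M$ by $SLS^{-1}$, $S\Sigma S$, $SMS$. The eigenvalues of $M^{-1}A$ are unchanged, so we may take $D=I$. Let $J$ be the interval of $t\ge0$ on which

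$$20tb^2<(1-t)|\mu_i-1|. \tag{5.2}$$

For $t>0$ this is (5.1). Since $|\mu_i-1|\le b$, we have $tb<1/20$ on $J$.

We first bound the discarded fill. Omitting the subscript $t$, put

$$E=(L-I)\Sigma,\qquad X=\Sigma-I+E+E^T,\qquad Q=E\Sigma^{-1}E^T,$$

so that $M=I+X+Q$. Let $R$ be the part of $Q$ lying off the diagonal and outside $G$. By (3.1) and (3.2),

$$X=-tB-(Q-R),\qquad M=I-tB+R. \tag{5.3}$$

Set $x=\|X\|$, which is zero at $t=0$. The norms of $E$, $E^T$ and $\Sigma-I$ are at most $x$, and those of their derivatives are at most $\|X'\|$. As long as $x\le1/6$, we have $\|\Sigma^{-1}\|\le6/5$, and the product rule gives

$$\|Q'\|\le\left(\tfrac{12}{5}x+\tfrac{36}{25}x^2\right)\|X'\|\le3x\|X'\|.$$

By (5.3), $\|X'\|\le b+\frac12\|X'\|$. Hence $\|X'\|\le2b$ and $x\le2tb<1/10$, and the pivots exceed $9/10$. By continuity, there can be no first point of $J$ at which a pivot vanishes or $x$ reaches $1/6$. Thus, throughout $J$, the factorization is positive and

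$$\|R'\|\le12tb^2,\qquad\|R\|\le6t^2b^2,\qquad\|M-I\|<\tfrac1{15}. \tag{5.4}$$

Next we keep the eigenvalue away from 1. Fix $t>0$ in $J$ and put $\kappa=13tb^2$. By (2.4), (5.2) and (5.4), the $i$th smallest eigenvalue of

$$A-M=(1-t)(A-I)-R$$

has the sign of $\mu_i-1$ and modulus greater than $14tb^2$. Replacing $v^Tv$ by $v^TMv$ in its minimax formula (2.3) yields $\mu_i(\alpha)-1$. Since $0<v^TMv<\frac{16}{15}v^Tv$, the sign is preserved and

$$|\mu_i(\alpha)-1|>\tfrac{15}{16}\cdot14tb^2>\kappa. \tag{5.5}$$

Finally, (5.3) gives

$$(1-t)M'=A-M+Z,\qquad Z=R+(1-t)R'.$$

By (5.4), $\|Z\|\le12tb^2<\frac{14}{15}\kappa$, so $\kappa M\pm Z$ are positive definite. For $u=t+(1-t)h$ we have $M_u=(1-h)M_t+hA+hZ+o(h)$. For small $h>0$, the quadratic form of $M_u$ therefore lies between those of $(1-h\pm\kappa h)M_t+hA$. Multiplying on both sides by $A^{-1/2}$ and using (2.3), we find

$$\left|\frac{\nu_i(u)-\nu_i(t)}{h\,\nu_i(t)}-\bigl(\mu_i(\alpha)-1\bigr)\right|\le\kappa.$$

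By (5.5), the continuous function $f=(\mu_i-1)\nu_i$ satisfies $f(u)>f(t)$ for all $u$ slightly larger than $t$. On any interval $[t_1,t_2]\subset J$ with $t_1>0$, it can thus attain its maximum only at $t_2$. So $f$ is strictly increasing on $J$, the endpoint $0$ being included by continuity. Together with the sign of $\mu_i(\alpha)-1$, this proves the theorem. □

For the condition number only the extreme eigenvalues matter. The threshold can then be made independent of $N$ and of the condition of $A$.

COROLLARY 5.2. *Let $A$ be symmetric, positive definite and not diagonal, with at most $p$ off-diagonal nonzeros in each row, and let $G$ satisfy (3.1). For $\alpha>20p^2$ the factorization is positive, and $K(\tilde A(\alpha))$ is strictly increasing and less than $K(\tilde A)$.*

*Proof.* Let $\beta$ be the largest modulus of an off-diagonal entry of $\tilde A$, attained at $(j,k)$. The Rayleigh quotients at $e_j\pm e_k$ give $0<\mu_1\le1-\beta$ and $\mu_N\ge1+\beta$. Also $b\le p\beta$. For $i=1$ and $i=N$, the right side of (5.1) is therefore at most $20p^2\beta<20p^2$. Apply Theorem 5.1 to these two indices. □

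**6. Conclusion.** The comparison with the Jacobi splitting depends on the factorization only through Lemma 3.1. The proof in Section 4 applies to any continuously differentiable family of symmetric matrices that starts at $D$ with derivative $A-D$. One example is the SSOR family $(D-tF)D^{-1}(D-tF^T)$, where $F$ is the strictly lower triangular part of $B$.

Like the original theorem, these results concern large shifts. The thresholds of Section 5 are far above the shifts that performed best in the experiments of [5, Section 6], and they do not locate the best value of $\alpha$.

---

1. V. EIJKHOUT, *On the Existence Problem of Incomplete Factorisation Methods*, LAPACK Working Note 144, Report UT-CS-99-435, Univ. of Tennessee, 1999.

2. R. A. HORN & C. R. JOHNSON, *Matrix Analysis*, 2nd ed., Cambridge Univ. Press, Cambridge, 2013.

3. T. KATO, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, Berlin, 1976.

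4. C.-J. LIN & J. J. MORÉ, "Incomplete Cholesky factorizations with limited memory," *SIAM J. Sci. Comput.*, v. 21, 1999, pp. 24–45.

5. T. A. MANTEUFFEL, "An incomplete factorization technique for positive definite linear systems," *Math. Comp.*, v. 34, 1980, pp. 473–497.

6. J. A. MEIJERINK & H. A. VAN DER VORST, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix," *Math. Comp.*, v. 31, 1977, pp. 148–162.

7. J. SCOTT & M. TŮMA, *Avoiding Breakdown in Incomplete Factorizations in Low Precision Arithmetic*, arXiv:2401.17957, 2024.

8. J. SCOTT & M. TŮMA, *Backward Error and Scaling in Level-Based ILU(k) and IC(k) Preconditioners*, arXiv:2611.30282, 2026.

9. R. S. VARGA, E. B. SAFF & V. MEHRMANN, "Incomplete factorizations of matrices and connections with H-matrices," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 787–793.
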